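# Keeping Stale Gradients Simple: A Short Proof of Linear Convergence for Coherent Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Coherent Coordinate Descent (CoCD) is a zeroth-order optimizer that refreshes a few partial derivatives per step and reuses the rest. Liang, Sun, Wang and Rakita (2026) state an explicit linear rate for it under the Polyak–Łojasiewicz (PŁ) condition. We give a short, self-contained proof of a stronger bound: if the stored derivatives are at most $d$ steps old, CoCD obeys the textbook bound for gradient descent with the smoothness constant $L$ replaced by $(2d+1)L$. The proof consists of one Cauchy–Schwarz estimate, one completed square and one telescoping sum. It also repairs the original argument, which passes through a one-step contraction that can fail.

## 1. Introduction

Zeroth-order optimization minimizes a function from its values alone. A finite-difference gradient in dimension $n$ costs $n$ coordinate queries, so it is attractive to refresh only $B$ coordinates per step and keep old values for the others. CoCD (Liang et al., 2026) does this in cyclic order.

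The main theorem of that paper (Theorem 5.10) concerns an $L$-smooth objective with PŁ constant $\mu$. For learning rate $\alpha$ and staleness $\tau=n/B-1$, it asserts that

$$
f(x_t)-f^*\le\Big(1-\frac{2\mu C_1}{C_2}\Big)^t\big(f(x_0)-f^*\big)\tag{1}
$$

whenever $C_1>0$, where

$$
C_1=\frac1\alpha-\frac L2(1+n\tau),\qquad C_2=\Big(\frac1\alpha+\frac{Ln\tau}{2}\Big)^2 .
$$

The original analysis uses two conventions. It takes $B$ to divide $n$, so that $\tau$ is the largest age of a stored derivative. It also treats every buffer entry as a partial derivative at some iterate, which at $t=0$ means that the buffer holds $\nabla f(x_0)$. Without this second convention, (1) is false (Section 4.3).

In this work, we prove (1) by keeping the cross term between the search direction and its error until the descent inequality and the PŁ inequality have been added. A single completed square then produces the discount factor needed to sum over time. Our contributions are the following.

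- **A short proof.** We obtain (1) with its exact constants for every learning rate with $C_1>0$. We need no coordinate-wise smoothness constant, no count of blocks by age and no separate lemma on delayed recurrences.
- **A stronger rate.** The factor $1+n\tau$ improves to $1+2\tau$, and $C_2$ improves to $1/\alpha^2$.
- **Wider scope.** The same argument gives linear convergence for every budget $B$, and for a zero initial buffer at the cost of a constant factor.

## 2. Related Works

We review three lines of work and indicate which ideas we take from them.

### 2.1 Zeroth-Order Optimization

A memory of past partial derivatives also appears in SEGA (Hanzely et al., 2018), where coordinates are sampled at random and the guarantees hold in expectation. CoCD is deterministic, so its error must be controlled along each trajectory. The only earlier argument for (1) that we know is that of Liang et al. (2026), which we discuss in Section 4.3.

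### 2.2 Coordinate Descent

Cyclic block methods (Beck and Tetruashvili, 2013) move only the block just evaluated, whereas CoCD moves all coordinates. It is therefore closer to partially asynchronous iteration (Bertsekas and Tsitsiklis, 1989). For asynchronous coordinate descent with delay $d$, the threshold $2/((2d+1)L)$ already occurs in the Lyapunov analysis of Sun et al. (2017). Yazdani and Hale (2021) prove linear convergence of an asynchronous block method under the PŁ condition.

### 2.3 Optimization with Stale Gradients

Without delays, our proof is Polyak's (1963); see also Karimi et al. (2016). Bounding a delay error by telescoping and Cauchy–Schwarz is standard. Dividing a delayed recurrence by a geometric sequence and summing is the device of Aytekin et al. (2016, Lemma 1), developed further by Feyzmahdavian and Johansson (2023).

The closest argument is that of Choi et al. (2023, Theorems 1.6 and 5.1), whose outline ours shares. They treat PŁ objectives with a delay common to all coordinates. Using the polarization identity, a sequence lemma and a calculus estimate of auxiliary constants, they obtain the factor $1-\mu\alpha$. This does not yield (1), whose factor is $1-2\mu\alpha+O(\alpha^2)$. Our new step is the completed square (7)–(8), which recovers the factor of two and makes the auxiliary constants unnecessary.

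## 3. Preliminaries

This section fixes the assumptions and the iteration.

### 3.1 Problem Formulation and Notation

Let $f:\mathbb R^n\to\mathbb R$ be differentiable with minimum value $f^*$. We exclude constant $f$, for which all bounds are trivial. The assumptions are those of Liang et al. (2026).

**Assumption 3.1 ($L$-Smoothness).** For all $x,y$, we have $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$.

**Assumption 3.2 (PŁ Condition).** For some $\mu>0$ and all $x$, we have $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.

**Assumption 3.3 (Vanishing Finite Difference Interval).** A coordinate query returns the exact partial derivative.

Smoothness gives the usual descent inequality

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2.\tag{2}
$$

Taking $y=x-\nabla f(x)/L$ shows that

$$
\|\nabla f(x)\|^2\le2L(f(x)-f^*),\qquad\text{and hence}\qquad\mu\le L.\tag{3}
$$

We write $g_t=\nabla f(x_t)$ and $F_t=f(x_t)-f^*$.

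### 3.2 Optimizer State and Cyclic Dynamics

As in the original theorem, we consider CoCD with full memory and no decay. Fix a budget $B\in\{1,\dots,n\}$. At step $t\ge0$, the next $B$ buffer entries in cyclic order are overwritten by the corresponding entries of $g_t$. With $\hat g_t$ denoting the resulting buffer, the update is

$$
x_{t+1}=x_t-\alpha\hat g_t .
$$

Unless stated otherwise, we use the *warm start* $\hat g_0=g_0$.

Put $d=\lceil n/B\rceil-1$, which equals $\tau$ when $B$ divides $n$. Any $d+1$ consecutive steps refresh every coordinate. Thus, for each $t$ and $i$,

$$
\hat g_t[i]=g_{t-k}[i]\quad\text{for some }0\le k\le\min(d,t).\tag{4}
$$

This is the only property of the schedule that the main proof uses.

## 4. Theoretical Analysis

We bound the staleness error in Section 4.1 and state the convergence results in Section 4.2. Section 4.3 examines monotonicity and initialization.

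### 4.1 Approximation Error

Let $q_t=\|\hat g_t\|^2$ for $t\ge0$, and let $q_t=0$ for $t<0$.

**Lemma 4.1 (Approximation Error Bound).** *Under Assumptions 3.1 and 3.3,*

$$
\|g_t-\hat g_t\|^2\le dL^2\alpha^2\sum_{j=1}^d q_{t-j}.\tag{5}
$$

*Proof.* See Appendix A.

**Interpretation.** The coordinates are summed before smoothness is applied. Each past step is therefore charged once for the whole gradient, and no factor of $n$ appears.

### 4.2 Global Convergence Analysis

**Theorem 4.2 (Linear Convergence).** *Under Assumptions 3.1–3.3, if $0<\alpha<2/((2d+1)L)$, then for all $t\ge0$,*

$$
F_t\le\rho^tF_0,\qquad\text{where}\quad\rho=1-\mu\alpha\big(2-(2d+1)L\alpha\big)\in[0,1).
$$

*Proof.* See Appendix B.

**Corollary 4.3 (The Theorem of Liang et al.).** *Under Assumptions 3.1–3.3, if $B$ divides $n$ and $C_1>0$, then (1) holds. It also holds without divisibility whenever $B\le n-2$ and $C_1>0$.*

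*Proof.* In both cases $n\tau\ge2d$. In the first, $\tau=d$, and either $d=0$ or $n\ge2$. In the second, $n\tau=(n-B)n/B\ge2n/B>2d$. Hence

$$
0<2\alpha C_1\le2-(2d+1)L\alpha,
$$

and Theorem 4.2 applies. Since $C_2\ge\alpha^{-2}$, we have $2\mu C_1/C_2\le2\mu\alpha^2C_1\le1-\rho$. ∎

**Interpretation.** The choice $\alpha=1/((2d+1)L)$ gives $\rho=1-\mu/((2d+1)L)$. Since $B(2d+1)\le3n$, reducing the initial gap by a factor $\eta\le1/2$ takes $O\big(n(L/\mu)\log(1/\eta)\big)$ coordinate queries, whatever the budget.

### 4.3 Stability Analysis

**The objective need not decrease at every step.** Appendix C of Liang et al. (2026) derives (1) from a contraction of $F_t$ at each step. That derivation replaces $\|x_t-x_{t-1}\|^2$ by an upper bound in a term with negative coefficient, and the contraction can indeed fail.

Take $n=2$, $B=1$ and $f(x)=s^2/2$ with $s=x[1]+x[2]$, so that $L=\mu=2$. For $\alpha=1/4$ we have $C_1=1$. With a warm start, $s_1=s_0/2$ and $s_{t+1}=s_t-(s_t+s_{t-1})/4$ for $t\ge1$. Starting from $s_0=1$, this gives

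$$
(s_0,\dots,s_4)=\Big(1,\ \tfrac12,\ \tfrac18,\ -\tfrac4{128},\ -\tfrac7{128}\Big).
$$

Thus $F_4>F_3$. This is why our proof sums over time.

**The warm start cannot be dropped from (1).** The pseudocode of Liang et al. initializes the buffer to zero. Take $B<n$, $f(x)=\|x\|^2/2$ and $x_0=(0,\dots,0,1)$. Then $\hat g_0=0$ and $F_1=F_0>0$, contrary to (1). The rate nevertheless survives with a prefactor.

**Corollary 4.4 (Zero Initial Buffer).** *If the buffer starts at zero and the other hypotheses of Theorem 4.2 hold, then $F_t\le(d+1)\rho^tF_0$.*

*Proof.* See Appendix B.

## 5. Conclusion and Future Work

**Theoretical Contributions.** Under the PŁ condition, staleness $d$ costs CoCD at most a factor $2d+1$ in the smoothness constant. This statement has an elementary proof and implies the linear convergence theorem of Liang et al. (2026).

**Limitations and Future Directions.** Like the original theorem, ours assumes exact partial derivatives and an undamped buffer. Formula (1) can also be read with fractional $\tau$, a case that the original proof sets aside. Corollary 4.3 covers that reading except when $B=n-1\ge2$. For this one budget we prove the rate of Theorem 4.2 for $\alpha<2/(3L)$, but we do not claim the constants in (1). We also do not claim that the factor $2d+1$ is optimal for the cyclic schedule.

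## Appendix A. Proof of the Error Bound

*Proof of Lemma 4.1.* By (4), telescoping and Cauchy–Schwarz, each coordinate satisfies

$$
\big(g_t[i]-\hat g_t[i]\big)^2\le d\sum_{j=1}^{\min(d,t)}\big(g_{t-j+1}[i]-g_{t-j}[i]\big)^2 .
$$

Sum over $i$ and use $\|g_{s+1}-g_s\|^2\le L^2\|x_{s+1}-x_s\|^2=L^2\alpha^2q_s$. ∎

## Appendix B. Proofs of Convergence

*Proof of Theorem 4.2.* Put

$$
a=dL\alpha,\qquad c=1-a-\tfrac{L\alpha}2>0,\qquad r_t=g_t-\hat g_t ,
$$

so that $\rho=1-2\mu\alpha c$. Since $\mu\le L$,

$$
0<1-\rho\le L\alpha\big(2-(2d+1)L\alpha\big)\le\frac1{2d+1}.
$$

Add the descent inequality (2) to the PŁ inequality in the form $(1-\rho)F_t\le\alpha c\|g_t\|^2$, and substitute $g_t=\hat g_t+r_t$:

$$
\begin{aligned}
\frac{F_{t+1}-\rho F_t}{\alpha}
&\le c\|g_t\|^2-\langle g_t,\hat g_t\rangle+\frac{L\alpha}2q_t\\
&=-aq_t+(2c-1)\langle\hat g_t,r_t\rangle+c\|r_t\|^2 .
\end{aligned}\tag{6}
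$$

If $d=0$, then $a=0$ and $r_t=0$, and we are done. Let $d\ge1$, so that $a>0$ and $\rho>0$. Adding the nonnegative term $\|a\hat g_t-(2c-1)r_t\|^2/(2a)$ to the right side gives

$$
\frac{F_{t+1}-\rho F_t}{\alpha}\le-\frac a2q_t+\frac{(2c-1)^2+2ac}{2a}\|r_t\|^2 .\tag{7}
$$

Using $1-c\ge a$, then $\mu\le L$, then Bernoulli's inequality, we bound the numerator:

$$
(2c-1)^2+2ac=1-4c(1-c)+2ac\ \le\ 1-2ac\ \le\ 1-d(1-\rho)\ \le\ \rho^d .\tag{8}
$$

By (5), $\|r_t\|^2\le(a^2/d)\sum_{j=1}^dq_{t-j}$. Insert this and (8) into (7), and multiply by $\alpha/\rho^{t+1}$. Writing $w_t=q_t/\rho^{t+1}$ and using $\rho^d\le\rho^j$ for $j\le d$, we get

$$
\frac{F_{t+1}}{\rho^{t+1}}-\frac{F_t}{\rho^t}\le\frac{\alpha a}{2d}\sum_{j=1}^d\big(w_{t-j}-w_t\big).\tag{9}
$$

Sum over $0\le t<T$. The sequence $w$ is nonnegative and vanishes at negative indices, so $\sum_{t=0}^{T-1}(w_{t-j}-w_t)\le0$ for each $j$. Hence $F_T\le\rho^TF_0$. ∎

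*Proof of Corollary 4.4.* If $d=0$, the first step overwrites the whole buffer and Theorem 4.2 applies. Otherwise, set $g_{-1}=0$ and redefine $q_{-1}=\|g_0\|^2/(L\alpha)^2$, so that $\|g_{s+1}-g_s\|^2\le L^2\alpha^2q_s$ also holds for $s=-1$.

An entry not yet refreshed at step $t$ equals $g_{-1}[i]$, and such entries exist only when $t+1\le d$. The proof of (5) therefore applies with $\min(d,t+1)$ in place of $\min(d,t)$, and (9) follows as before. Summing (9) now leaves a boundary term from $w_{-1}=q_{-1}$:

$$
\frac{F_T}{\rho^T}-F_0\le\frac{\alpha a}2\,q_{-1}=\frac d{2L}\|g_0\|^2\le dF_0 ,
$$

where the last inequality is (3). ∎
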